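\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{float,amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{The optimal cost of black-box perfect simulation from a regenerative Feynman--Kac model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a Feynman--Kac path measure with horizon $n$ and potentials bounded by one. Suppose that its latent chain lives on an uncountable space, is available only through simulation, and regenerates at each step with a known probability $\epsilon$. When the split latent chain can be simulated, we determine exactly how many simulations a perfect sample from $\pi$ requires. Rejection sampling remains perfect if a rejection erases the path only as far as its latest regeneration, and its expected cost then has a closed form. No sampler that is perfect for all models with the same $\epsilon$ has a smaller expected cost on any one of them. A sampler with total variation error $\delta$ still pays the fraction $(1-\sqrt{\delta})^{2}$ of this cost. For time-homogeneous models with normalizing constants of order $\lambda^{n}$, the optimal cost is linear, quadratic or exponential in $n$ according as $\lambda$ is above, at or below $1-\epsilon$. We also treat latent chains that hit a singleton atom with probability at least $\beta\leq1/2$. If the odds of being killed in one step are at most $\kappa$, and a two-sided forgetting bound and a lower bound on the relative potential of the atom are known, then the optimal worst-case cost is of order $n+\kappa n\min\{n,\beta^{-1}\}$.
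\end{abstract}

{\small Keywords: Atom; Bernoulli factory; Feynman--Kac model; Instance optimality; Perfect simulation; Regeneration.}

\section{Introduction}

A Feynman--Kac path measure $\pi$ is the law of $n$ steps of a latent Markov chain, reweighted by a product of potential functions \citep{DM}. Examples include the smoothing distribution of a hidden Markov model and the law of a chain conditioned to avoid an obstacle. Often the latent chain can be simulated although its transition densities cannot be evaluated. Rejection sampling then gives perfect samples from $\pi$, but at a cost that is typically exponential in $n$.

\citet{LDL} made two contributions to this subject. They showed that the invariant law of a kernel which hits a known singleton atom with probability at least $\beta$ can be sampled perfectly with $\mathcal{O}(\beta^{-1})$ simulations. They then attached an artificial atom to a conditional Sequential Monte Carlo (SMC) kernel and obtained perfect samples from $\pi$ in expected time $\mathcal{O}(n^{2})$. The second result needs a forgetting assumption and accurate values of the normalizing constants, which they suggest estimating in a pilot run.

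Other perfect samplers either use more than a simulator or come without a bound on their cost. The branching method of \citet{ACDR} is of the second kind. \citet{WL} work with finite state spaces, and the linear-time samplers of \citet{FGY} and \citet{AJ} use the explicit interactions of a spin system. \citet{Chan} treats scalar models with Gaussian dynamics and log-concave potentials. For approximate sampling guided by an approximate value function, SMC has near-quadratic cost \citep{Gol}, and \citet{GMR} prove a near-quadratic worst-case lower bound on trees.

We ask how far the quadratic cost can be improved when it is the latent chain itself that regenerates. The answer depends on what else the sampler is told, and we settle two cases. Throughout, the potentials are bounded by one and the state space is uncountable.

In the first case the sampler can simulate the split latent chain and knows only its regeneration probability $\epsilon$. We find the optimal expected cost exactly, and for each model separately. It is an explicit sum $C_{\epsilon}$ of ratios of normalizing constants, attained by a short backtracking algorithm that uses no particles. Every sampler that is perfect on this class costs at least $C_{\epsilon}$ on every member of it, and every sampler with total variation error $\delta$ costs at least $(1-\sqrt{\delta})^{2}C_{\epsilon}$. For homogeneous models the formula shows a sharp transition from linear to exponential cost, with quadratic cost at the critical point.

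In the second case the latent chain has a singleton atom and the sampler also knows a two-sided forgetting constant. The exponential regime then disappears. Under conditions (F1)--(F3) of Section~\ref{sec:forget}, we prove upper and lower bounds of order $n+\kappa n\min\{n,\beta^{-1}\}$, where $\kappa$ bounds the odds of being killed in one step. The upper bound is linear in $n$ for fixed $\beta$ and $\kappa$, and needs no knowledge of the normalizing constants.

Several ingredients are borrowed. The backtracking algorithm is a randomness recycler in the sense of \citet{FH}. It rests on the fact that a regeneration of constant probability reveals nothing about the past \citep{HR}. It is also close to partial rejection sampling \citep{GJL}, for which an analogous running time formula is known \citep[Theorem~5]{Jer}. Hiding a rarely visited state is a familiar way to prove lower bounds \citep{AGT,BP}. What is new, to our knowledge, is a way of hiding such a state for which the lower bound equals the running time of a recycler on every model.

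Section~\ref{sec:model} defines the models and the cost of a sampler. Section~\ref{sec:exact} contains the backtracking algorithm and its optimality, and Section~\ref{sec:forget} treats a known forgetting constant. Section~\ref{sec:disc} discusses the scope of the results and Section~\ref{sec:app} works through an example. Proofs are in the appendix.

\section{Regenerative Feynman--Kac models}\label{sec:model}

The state space $\Z$ is an uncountable Polish space with its Borel $\sigma$-algebra. We write $x_{p:q}=(x_{p},\ldots,x_{q})$, and $\delta_{z}$ for the point mass at $z$. The total variation distance between two laws is the largest difference between the probabilities they give to an event. A $b$-coin is a source of independent ${\rm Bernoulli}(b)$ variables.

\subsection{Path measure and split chain}

A model consists of an initial law $\mu$, Markov kernels $M_{2},\ldots,M_{n}$ and potentials $G_{1},\ldots,G_{n}:\Z\to[0,1]$. Put $M_{1}(z,\cdot):=\mu$ for all $z$, let $x_{0}$ be arbitrary, and define
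\[
\gamma_{m}(\dd x_{1:m}):=\prod_{p=1}^{m}M_{p}(x_{p-1},\dd x_{p})G_{p}(x_{p}),\qquad\Gamma_{m}:=\gamma_{m}(\Z^{m}),\qquad\Gamma_{0}:=1.
\]
We always assume that $\Gamma_{n}>0$. The target is $\pi:=\gamma_{n}/\Gamma_{n}$.

For $\epsilon\in(0,1)$, let $\mathcal{S}(n,\epsilon)$ be the class of all models equipped with a splitting \citep{Num}
\[
M_{p}(z,\cdot)=\epsilon\nu_{p}+(1-\epsilon)R_{p}(z,\cdot),\qquad2\leq p\leq n,
\]
where $\nu_{p}$ is a probability measure and $R_{p}$ a Markov kernel. We set $\nu_{1}:=\mu$. The split chain attaches to each state $x_{p}$ an indicator $\rho_{p}$, equal to $1$ when $x_{p}$ was drawn from $\nu_{p}$. Its kernels are $\tilde{M}_{1}(z,\cdot):=\mu\otimes\delta_{1}$ and
\[
\tilde{M}_{p}(z,\cdot):=\epsilon\,\nu_{p}\otimes\delta_{1}+(1-\epsilon)\,R_{p}(z,\cdot)\otimes\delta_{0},\qquad p\geq2.
\]
Replacing $M_{p}$ by $\tilde{M}_{p}$ defines measures $\tilde{\gamma}_{m}$ and $\tilde{\pi}_{m}:=\tilde{\gamma}_{m}/\Gamma_{m}$ on split paths. Dropping the indicators from a sample of $\tilde{\pi}_{n}$ gives a sample of $\pi$.

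Because $\epsilon\nu_{\ell}$ does not depend on $x_{\ell-1}$, we have the following \emph{factorization}. For $1\leq\ell\leq m$, the restriction of $\tilde{\gamma}_{m}$ to $\{\rho_{\ell}=1\}$ is the product of $\tilde{\gamma}_{\ell-1}$ and a measure in the coordinates $\ell,\ldots,m$. This stays true if $G_{m}$ is replaced by any other bounded non-negative function.

\subsection{Samplers and their cost}

A \emph{sampler} for a class of models is a randomized algorithm that knows the parameters of the class. It learns about the particular model by evaluating potentials at points of its choice, which is free, and by making \emph{calls}. For the class $\mathcal{S}(n,\epsilon)$, a call returns a fresh draw from $\nu_{p}$ or from $R_{p}(z,\cdot)$. The sampler chooses the type of call, the time $p$ and the state $z$ adaptively and without restriction. A draw from $\tilde{M}_{p}(z,\cdot)$ thus takes one call. We denote the total number of calls by $T$.

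A sampler has \emph{error at most} $\delta$ on a class if, for each model in the class, it halts almost surely and the law of its output is within total variation distance $\delta$ of $\pi$. It is \emph{perfect} if this holds with $\delta=0$.

Some calls may be more expensive than others. A \emph{price list} assigns a number $c_{p}\in[0,\infty)$ to a draw from $\nu_{p}$ and a measurable $c_{p}'(z)\in[0,\infty)$ to a draw from $R_{p}(z,\cdot)$. We denote the total price of a run by $S$.

\section{Perfect simulation when only the regeneration probability is known}\label{sec:exact}

\subsection{Backtracking to the latest regeneration}

Sequential rejection sampling grows a path and discards all of it at the first rejection. Algorithm~\ref{alg:back} keeps the part that precedes the latest regeneration. We write $T^{\circ}$ and $S^{\circ}$ for its number of calls and its total price.

\begin{algorithm}[H]
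\caption{Rejection sampling with backtracking\label{alg:back}}
\begin{enumerate}
\item Start with the empty path and $m=0$.
\item While $m<n$:
\begin{enumerate}
\item Draw $(X_{m+1},\rho_{m+1})\sim\tilde{M}_{m+1}(X_{m},\cdot)$ and append it to the path.
\item With probability $G_{m+1}(X_{m+1})$, increase $m$ by one. Otherwise let $\ell=\max\{p\leq m+1:\rho_{p}=1\}$, erase the coordinates $\ell,\ldots,m+1$ and set $m=\ell-1$.
\end{enumerate}
\item Output $X_{1:n}$.
\end{enumerate}
\end{algorithm}

Let $w_{q}:=\tilde{\pi}_{n}(\rho_{q+1}=1)$ for $q<n$ and $w_{n}:=1$. Define
\begin{equation}
C_{\epsilon}:=\sum_{1\leq p\leq q\leq n}w_{q}\,(1-\epsilon)^{q-p}\,\frac{\Gamma_{p-1}}{\Gamma_{q}}.\label{eq:C}
\end{equation}

\begin{prop}\label{prop:alg}
Algorithm~\ref{alg:back} is perfect on $\mathcal{S}(n,\epsilon)$. Its output is independent of $T^{\circ}$, and $\E(T^{\circ})=C_{\epsilon}$.
\end{prop}

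\subsection{Optimality on every model}

Our main result is that no sampler for $\mathcal{S}(n,\epsilon)$ improves on Algorithm~\ref{alg:back}, even on a single model and even by a constant factor.

\begin{prop}\label{prop:opt}
Consider any sampler with error at most $\delta\in[0,1)$ on $\mathcal{S}(n,\epsilon)$. On every model in $\mathcal{S}(n,\epsilon)$ the following hold.
\begin{enumerate}
\item For every price list, $\E(e^{-S})\leq\E(e^{-S^{\circ}})+\delta$.
\item If the sampler is perfect, then $\E(S)\geq\E(S^{\circ})$ for every price list.
\item $\E(T)\geq(1-\sqrt{\delta})^{2}\,C_{\epsilon}$.
\end{enumerate}
\end{prop}

The proof compares the given model with a \emph{diverted} one. Choose a point $*\in\Z$ that the sampler almost surely never meets. Given a price list, put
\begin{equation}
\nu_{p}^{c}:=e^{-c_{p}}\nu_{p}+(1-e^{-c_{p}})\delta_{*},\qquad R_{p}^{c}(z,\cdot):=e^{-c'_{p}(z)}R_{p}(z,\cdot)+(1-e^{-c'_{p}(z)})\delta_{*}\label{eq:divert}
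\end{equation}
and $G_{p}^{c}(z):=G_{p}(z)$ for $z\neq*$. At the new point, put $R_{p}^{c}(*,\cdot):=\delta_{*}$ and $G_{p}^{c}(*):=1$. A path sent to $*$ is thus safe from rejection until it next regenerates.

On the diverted model, a sampler finishes without being sent to $*$ with probability $\E(e^{-S})$, and its output then avoids $*$. Algorithm~\ref{alg:back} also has the converse property: once it has drawn $*$, it never erases it. It therefore meets $*$ exactly as often as the diverted target requires, and no perfect sampler can meet $*$ less often.

\begin{rem*}
The proof runs the sampler only on the given model and on its diverted versions, with the price list multiplied by positive constants. Accuracy is needed only on those models. In particular, a sampler may know $\nu_{p}$ when $c_{p}=0$. It may know the potentials when they are all the indicator of one uncountable set, since $*$ can be chosen in that set.
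\end{rem*}

\subsection{Three regimes}

The terms of (\ref{eq:C}) compare the probability of not regenerating during an interval with the probability of surviving it.

\begin{cor}\label{cor:regimes}
\begin{enumerate}
\item If $\Gamma_{p}\geq g\Gamma_{p-1}$ for all $p$, with $g>1-\epsilon$, then $C_{\epsilon}\leq n/(g+\epsilon-1)$.
\item Let the model be time-homogeneous, with $\nu_{p}=\mu$, $R_{p}=R$ and $G_{p}=G$. Suppose that $\Gamma_{m}/\lambda^{m}$ is bounded away from $0$ and $\infty$ for some $\lambda>0$. Then, up to factors that do not depend on $n$,
\[
C_{\epsilon}\asymp\begin{cases}
n, & \lambda>1-\epsilon,\\
n^{2}, & \lambda=1-\epsilon,\\
\{(1-\epsilon)/\lambda\}^{n}, & \lambda<1-\epsilon.
\end{cases}
\]
\end{enumerate}
\end{cor}

By Proposition~\ref{prop:opt}, the same transition constrains every sampler for $\mathcal{S}(n,\epsilon)$ with a fixed error $\delta<1$.

\subsection{Latent chains with a singleton atom}\label{sub:atom}

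Fix a known point $a\in\Z$ and $\beta\in(0,1/2]$. Let $\mathcal{A}(n,\beta)$ be the class of models with $M_{p}(z,\{a\})\geq\beta$ for all $z$ and all $p\geq2$. For this class and its subclasses a call is a draw from $M_{p}(z,\cdot)$, so regenerations are not observed. They can be imputed with the following Bernoulli factory. It combines Propositions~1, 2 and~4 of \citet{LDL} with Theorem~1 of \citet{Hub}.

\begin{lem}\label{lem:coin}
Let $0<\epsilon<\beta\leq1/2$ be known. Given a $b$-coin with $b\geq\beta$, one can flip an $\epsilon/b$-coin using at most $D/b$ flips on average, where $D=9.5/(\beta-\epsilon)$. If $\epsilon=\beta/2$, one can take $D=11$.
\end{lem}

Split the model with $\nu_{p}=\delta_{a}$ for $p\geq2$, and with $\epsilon<\beta$. As in \citet{LDL}, draw from $M_{p}(z,\cdot)$. If the result is $a$, let $\rho_{p}$ be a flip of an $\epsilon/M_{p}(z,\{a\})$-coin, and otherwise let $\rho_{p}=0$. This produces a draw from $\tilde{M}_{p}(z,\cdot)$ with at most $1+D$ calls on average.

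\begin{cor}\label{cor:atom}
For a model in $\mathcal{A}(n,\beta)$ and $\epsilon\in(0,\beta]$, compute $C_{\epsilon}$ with $\nu_{p}=\delta_{a}$ for $p\geq2$.
\begin{enumerate}
\item Every perfect sampler for $\mathcal{A}(n,\beta)$ has $\E(T)\geq C_{\beta}$ on every model of the class.
\item For each $\epsilon<\beta$ there is a perfect sampler with $\E(T)\leq\{1+9.5/(\beta-\epsilon)\}C_{\epsilon}$ on every model of the class. For $\epsilon=\beta-\beta/(2n)$, this is at most $33(n/\beta)C_{\beta}$.
\end{enumerate}
\end{cor}

For the homogeneous models of Corollary~\ref{cor:regimes}, hiding the regenerations therefore changes neither the threshold $\lambda=1-\beta$ nor the exponential growth rate below it.

\section{Perfect simulation when a forgetting constant is known}\label{sec:forget}

\subsection{The optimal cost}

The exponential regime arises because a sampler must allow for a state whose prospects are exponentially better than those it has seen. A forgetting assumption excludes such states. Let $Q_{p}(z,\dd y):=M_{p}(z,\dd y)G_{p}(y)$, and put
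\[
h_{p,q}(z):=Q_{p+1}\cdots Q_{q}(z,\Z),\quad0\leq p<q\leq n,\qquad h_{q,q}:=1.
\]
For $\kappa\geq0$ and $A>1$, let $\mathcal{F}(n,\beta,\kappa,A)$ consist of the models in $\mathcal{A}(n,\beta)$ such that, for all $z,z'\in\Z$,
\begin{itemize}
\item[(F1)] $h_{p-1,p}(z)\geq1/(1+\kappa)$ for $1\leq p\leq n$;
\item[(F2)] $h_{p,q}(z)\leq A\,h_{p,q}(z')$ for $0\leq p\leq q\leq n$;
\item[(F3)] $h_{p-1,p}(z)\leq A\,G_{p}(a)$ for $2\leq p\leq n$.
\end{itemize}
Condition (F2) holds, for example, if $M_{p}(z,\cdot)\leq AM_{p}(z',\cdot)$. It is two-sided, whereas the constant $F$ of \citet{LDL} is one-sided; (F1) and (F2) give $F\leq A(1+\kappa)$. Condition (F3) prevents the potentials from suppressing the atom.

\begin{prop}\label{prop:forget}
Let $n\geq1$, $\beta\in(0,1/2]$, $\kappa\geq0$ and $A>1$, and put
\[
\Lambda:=n+\kappa n\min\{n,\beta^{-1}\}.
\]
\begin{enumerate}
\item Algorithm~\ref{alg:blocks} below is perfect on $\mathcal{F}(n,\beta,\kappa,A)$. On every model of this class it has $\E(T)\leq KA^{9}\Lambda$, where $K$ is a universal constant.
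\item Every perfect sampler for $\mathcal{F}(n,\beta,\kappa,A)$ has $\E(T)\geq\Lambda/17$ on some model of the class.
\end{enumerate}
\end{prop}

The algorithm extends the path by a long block at a time. An extension succeeds with a probability bounded below uniformly in the block length, while a failure erases $\mathcal{O}(\beta^{-1})$ coordinates on average. Blocks whose length is a large multiple of $\beta^{-1}$ therefore make the path grow at a positive rate. In the rest of this section the model belongs to $\mathcal{F}(n,\beta,\kappa,A)$ and is split with $\epsilon=\beta/2$, as in Section~\ref{sub:atom}.

\subsection{A particle filter on one block}

Fix $0\leq m<m'\leq n$ and let $d:=m'-m$. For a split path $y=(x_{p},\rho_{p})_{m<p\leq m'}$ started from $x_{m}=z$, put
\[
\gamma^{z}(\dd y):=\prod_{p=m+1}^{m'}\tilde{M}_{p}(x_{p-1},\dd(x_{p},\rho_{p}))G_{p}(x_{p}).
\]
The mass of this measure is $h(z):=h_{m,m'}(z)$.

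Divide the block into $J$ consecutive stages. If $\kappa>1$, each stage is one step. If $0<\kappa\leq1$, each has $\lfloor1/\kappa\rfloor$ steps, except that the last may be shorter. If $\kappa=0$, there is one stage. Let $N:=\lceil2AJ\rceil+2$. Algorithm~\ref{alg:alive} is a version of the alive particle filter \citep{alive}.

\begin{algorithm}[H]
\caption{Particle filter started from $z$\label{alg:alive}}
\begin{enumerate}
\item Let the population consist of $N$ empty paths at $z$.
\item For $j=1,\ldots,J$:
\begin{enumerate}
\item Perform independent trials until $N$ are accepted, and let $\tau_{j}$ be the number of trials. A trial picks a member of the population uniformly, extends it through stage $j$ with the kernels $\tilde{M}_{p}$, and accepts with probability equal to the product of the new potentials.
\item Replace the population by the accepted paths.
\end{enumerate}
\item Output a uniformly chosen member $Y$ and $W:=\prod_{j}(\tau_{j}-1)/(N-1)$.
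\end{enumerate}
\end{algorithm}

We also need a conditional filter, in the manner of \citet{ADH}, with a reference path $y$. At stage $j$ it makes the first member of the new population the corresponding prefix of $y$, and performs trials until $N-1$ further members are accepted. If this takes $\tau_{j}'$ trials, its output is $W:=\prod_{j}\tau_{j}'/(N-1)$. We write $\PP_{z},\E_{z}$ for the first filter and $\bar{\PP}_{z,y},\bar{\E}_{z,y}$ for the second. The last moment bound below is a counterpart of one in \citet{ALV}.

\begin{lem}\label{lem:filter}
Either filter makes at most $30Ad(1+\kappa d)$ draws from the kernels $\tilde{M}_{p}$ on average. Moreover,
\begin{equation}
\PP_{z}(Y\in\dd y,W\in\dd w)=w\,\gamma^{z}(\dd y)\,\bar{\PP}_{z,y}(W\in\dd w),\label{eq:spine}
\end{equation}
and for all $z$ and $y$,
\begin{equation}
\E_{z}(W^{-1})=h(z),\qquad\E_{z}(W)\leq2/h(z),\qquad\bar{\E}_{z,y}(W^{-1})\leq2h(z).\label{eq:moments}
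\end{equation}
\end{lem}

\subsection{Extending a path without normalizing constants}

To preserve the law of the existing path, an extension from $z$ must succeed with probability exactly proportional to $h(z)$. The scale of $h$ is unknown. We take it from a run started at $a$, in such a way that an inaccurate run introduces no bias. For $u>0$, let
\[
r(u):=\E_{a}\left(\frac{W}{W+u}\right),\qquad b(u,y):=\bar{\E}_{z,y}\left(\frac{W}{W+u}\right).
\]
A coin with either probability can be flipped with one run of a filter. The proof of Lemma~\ref{lem:block} shows that $r(u)\leq4A\,b(u,y)$ and constructs the coin in step~3 below.

\begin{algorithm}[H]
\caption{Attempt an extension from $z$ at time $m$ to time $m'$\label{alg:extend}}
\begin{enumerate}
\item Run Algorithm~\ref{alg:alive} from $a$ and let $U$ be its value of $W$.
\item Run Algorithm~\ref{alg:alive} from $z$ to get $(Y,W)$. With probability $W/(W+U)$, stop and report failure.
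\item Flip an $r(U)/\{10A\,b(U,Y)\}$-coin. If it shows $1$, output $Y$. Otherwise report failure.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:block}
There is a constant $\theta$, not depending on $z$, such that Algorithm~\ref{alg:extend} outputs a path in $\dd y$ with probability $\theta\gamma^{z}(\dd y)$. Its success probability $\theta h(z)$ is at least $1/(20A^{2})$, and it uses at most $226A^{2}$ filter runs on average.
\end{lem}

\begin{algorithm}[H]
\caption{Backtracking by blocks\label{alg:blocks}}
\begin{enumerate}
\item Set $L=\lceil80A^{4}/\beta\rceil$. Start with the empty path, $m=0$ and $X_{0}=a$.
\item While $m<n$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:extend} from $X_{m}$ with $m'=\min\{m+L,n\}$.
\item On success, append its output and set $m=m'$. On failure with $m\geq1$, let $\ell=\max\{p\leq m:\rho_{p}=1\}$, erase the coordinates $\ell,\ldots,m$ and set $m=\ell-1$.
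\end{enumerate}
\item Output $X_{1:n}$.
\end{enumerate}
\end{algorithm}

\section{Discussion}\label{sec:disc}

\subsection{Pilot runs cannot replace a forgetting bound}

Take a homogeneous model with $R(z,\cdot)=\mu$ and $0<\mu(G)<1-\epsilon$. Its latent states are independent and $\pi$ is a product measure. Nevertheless, Proposition~\ref{prop:opt} and Corollary~\ref{cor:regimes} show that every sampler with a fixed error $\delta<1$ on $\mathcal{S}(n,\epsilon)$ takes exponential time on this model. This includes samplers that first estimate forgetting or normalizing constants by terminating pilot runs. A polynomial guarantee in this regime must therefore rest on a further assumption about the model, such as (F2).

\subsection{Remarks}

Our lower bounds concern access by simulation. A sampler with formulae for the kernels can do better, for instance by rewriting the model as in the next section.

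Two gaps remain. When regenerations are hidden and no forgetting constant is known, the general bounds in Corollary~\ref{cor:atom} differ by a factor of order $n/\beta$. In Proposition~\ref{prop:forget} the dependence on $n$, $\beta$ and $\kappa$ is sharp, but we have not optimized the dependence on $A$. The constants of Algorithm~\ref{alg:blocks} are large, and we do not propose it for practical use.

\section{Application to a particle in an absorbing medium}\label{sec:app}

Section~7.1 of \citet{LDL} considers a Gaussian random walk with step variance $1/4$, started uniformly on $I=[0,1]$ and conditioned to remain in $I$. Let $M$ be its kernel. The same $\pi$ is obtained on the state space $I$ from
\[
M'(z,\dd y):=\frac{M(z,\dd y)\mathbf{1}_{I}(y)}{M(z,I)},\qquad G_{p}'(z):=\frac{M(z,I)}{M(1/2,I)}\quad(p<n),\qquad G'_{n}:=1.
\]
With $\Phi$ the standard normal distribution function, the potentials lie in $[g,1]$ for
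\[
g=\frac{\Phi(2)-\Phi(0)}{\Phi(1)-\Phi(-1)}>0.699.
\]
The laws $M'(z,\cdot)$ form an exponential family with natural parameter $4z$. Their density at any $y$ is thus log-concave in $z$, and is smallest at $z=0$ or $z=1$. Integrating this minimum over $y$ gives a splitting with
\[
\epsilon=\frac{2\{\Phi(2)-\Phi(1)\}}{\Phi(2)-\Phi(0)}>0.569.
\]
The indicators can be imputed from the densities \citep{MTY}.

By Corollary~\ref{cor:regimes}, Algorithm~\ref{alg:back} produces a perfect sample from at most $3.8n$ draws on average, for every $n$. For $n=100$ this is $380$ draws. The experiment of \citet{LDL} uses about $130$ conditional SMC sweeps with about $10^{4}$ particles, which is of order $10^{8}$ particle moves. Their method, unlike this implementation, uses the Gaussian form only for tuning.

\appendix

\section{Proofs}

We repeatedly use the following form of Wald's identity. If an algorithm starts a random number of subroutines, each with conditional expected cost at most $D$ given the past, then their total expected cost is at most $D$ times their expected number.

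\subsection{Proofs for Section~\ref{sec:exact}}

\begin{lem}\label{lem:exact}
Algorithm~\ref{alg:back} is perfect on $\mathcal{S}(n,\epsilon)$ and its output is independent of $T^{\circ}$.
\end{lem}

\begin{proof}
Let $m_{k}$ be the length of the path after $k$ iterations. We show by induction that, given $(m_{0},\ldots,m_{k})$, the split path has law $\tilde{\pi}_{m_{k}}$. This is trivial for $k=0$. Suppose it holds at $k$, and $m_{k}=m<n$.

The event $m_{k+1}=m+1$ is the event of acceptance. On it the extended path has sub-probability law $\tilde{\gamma}_{m+1}/\Gamma_{m}$, which is proportional to $\tilde{\pi}_{m+1}$. On rejection it has the same sub-probability law with $G_{m+1}$ replaced by $1-G_{m+1}$. The event $m_{k+1}=\ell-1$ restricts this measure further to $\{\rho_{\ell}=1,\rho_{\ell+1}=\cdots=\rho_{m+1}=0\}$. By the factorization, the marginal of the first $\ell-1$ coordinates is proportional to $\tilde{\gamma}_{\ell-1}$. This completes the induction.

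It follows that $(m_{k})$ is a Markov chain on $\{0,\ldots,n\}$ that moves from $m$ to $m+1$ with probability $\Gamma_{m+1}/\Gamma_{m}>0$. It reaches $n$ almost surely. Given its whole trajectory, which determines $T^{\circ}$, the output has law $\pi$.
\end{proof}

Now fix a model in $\mathcal{S}(n,\epsilon)$ and a sampler that halts almost surely on it. Consider the arguments and results of its calls, the points at which it evaluates potentials, and the coordinates of its output. Add the same variables for Algorithm~\ref{alg:back}, and the states of the latent chain. This is a countable family of random variables, each with at most countably many atoms. Since $\Z$ is uncountable, we can choose $*$ so that almost surely none of them equals $*$. When there is a singleton atom, we also take $*\neq a$.

Define the diverted model by (\ref{eq:divert}) and mark its quantities by a superscript $c$. Prices are finite, so $\Gamma_{n}^{c}>0$ and this model belongs to $\mathcal{S}(n,\epsilon)$. Let $B:=(\Z\setminus\{*\})^{n}$.

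\begin{lem}\label{lem:divert}
For every price list,
\[
\E(e^{-S})\leq\PP^{c}(\text{the sampler's output is in }B),\qquad\E(e^{-S^{\circ}})=\pi^{c}(B).
\]
\end{lem}

\begin{proof}
Run the sampler on the original model and mark each call independently, with probability $1-e^{-x}$ if its price is $x$. This run never involves $*$. We can therefore construct a run on the diverted model that agrees with it until the first marked call, which returns $*$. Let $E$ be the event that no call is marked. Then $\PP(E)=\E(e^{-S})$. On $E$ the two runs agree, so the output is in $B$. This proves the inequality.

Apply the same construction to Algorithm~\ref{alg:back}. Outside $E$, the diverted run draws $X_{p}=*$ at some point, and accepts it because $G_{p}^{c}(*)=1$. We claim that this coordinate is never erased. While it is present, a rejection can occur only at a state $X_{q}\neq*$ with $q>p$. Since all the residual kernels fix $*$, some index in $(p,q]$ has indicator $1$. Hence $\ell>p$ in step~2(b), which proves the claim.

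The output of the diverted run is thus in $B$ exactly on $E$. By Lemma~\ref{lem:exact} this output has law $\pi^{c}$, and the equality follows.
\end{proof}

\begin{lem}\label{lem:pgf}
For $t\in(0,1)$ and $s:=1-t$,
\[
1+\frac{t}{s}\,C_{\epsilon}\leq\frac{1}{\E(s^{T^{\circ}})}\leq1+s^{-n}\left(tC_{\epsilon}+\frac{n^{2}t^{2}}{\Gamma_{n}}\right).
\]
\end{lem}

\begin{proof}
Give every call the price $-\log s$. By Lemma~\ref{lem:divert},
\begin{equation}
\E(s^{T^{\circ}})=\pi^{c}(B)=s^{n}\Gamma_{n}/\Gamma_{n}^{c}.\label{eq:pgf}
\end{equation}
Let $(Z_{p},\rho_{p})_{p\leq n}$ be the original split chain, without reweighting. Let $I_{p}$ be the set of times $q\in\{p,\ldots,n\}$ with $\rho_{p+1}=\cdots=\rho_{q}=0$, so that $p\in I_{p}$. Define
\[
\Gamma^{(p)}:=\E\prod_{q\notin I_{p}}G_{q}(Z_{q}).
\]
For $q<n$, let $H_{q}:=\E\{\mathbf{1}(\rho_{q+1}=1)\prod_{k>q}G_{k}(Z_{k})\}$, and let $H_{n}:=1$. The factorization gives $w_{q}=\Gamma_{q}H_{q}/\Gamma_{n}$. Decomposing according to $q=\max I_{p}$ gives
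\[
\Gamma^{(p)}=\Gamma_{p-1}\sum_{q=p}^{n}(1-\epsilon)^{q-p}H_{q}.
\]
Hence $\sum_{p}\Gamma^{(p)}=\Gamma_{n}C_{\epsilon}$.

Mark each time with probability $t$, independently of the other times and of the chain. Let $I^{*}$ be the union of the sets $I_{p}$ over marked $p$. Replacing $Z_{q}$ by $*$ for $q\in I^{*}$ produces the diverted latent chain, so
\[
\Gamma_{n}^{c}=\E\prod_{q\notin I^{*}}G_{q}(Z_{q}).
\]
The event that no time is marked contributes $s^{n}\Gamma_{n}$. The first marked time is $p$ with probability $s^{p-1}t\geq s^{n-1}t$, and then $I^{*}\supseteq I_{p}$. As the potentials are at most one,
\[
\Gamma_{n}^{c}\geq s^{n}\Gamma_{n}+s^{n-1}t\,\Gamma_{n}C_{\epsilon}.
\]
On the other hand, $p$ is the only marked time with probability at most $t$, and then $I^{*}=I_{p}$. Two or more times are marked with probability at most $n^{2}t^{2}$. Thus
\[
\Gamma_{n}^{c}\leq s^{n}\Gamma_{n}+t\,\Gamma_{n}C_{\epsilon}+n^{2}t^{2}.
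\]
Substitute both bounds in (\ref{eq:pgf}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
After Lemma~\ref{lem:exact}, only the mean remains. As $t\downarrow0$, the quotient $\{1-(1-t)^{T^{\circ}}\}/t$ increases to $T^{\circ}$. By Lemma~\ref{lem:pgf} its expectation tends to $C_{\epsilon}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
The sampler has error at most $\delta$ on the diverted model. Lemma~\ref{lem:divert} therefore gives
\[
\E(e^{-S})\leq\pi^{c}(B)+\delta=\E(e^{-S^{\circ}})+\delta,
\]
which is part~1. For part~2, multiply the prices by $t$ and let $t\downarrow0$, noting that $(1-e^{-tx})/t$ increases to $x$.

Part~3 with $\delta=0$ is a case of part~2. For $\delta>0$, choose $t\in(0,1)$ and $s=1-t$ so that
\[
u:=(t/s)C_{\epsilon}=\sqrt{\delta}/(1-\sqrt{\delta}).
\]
We have $s^{T}\geq1-tT\geq1-uT/C_{\epsilon}$. By part~1 and Lemma~\ref{lem:pgf},
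\[
1-\frac{u\,\E(T)}{C_{\epsilon}}\leq\frac{1}{1+u}+\delta.
\]
Hence $\E(T)/C_{\epsilon}\geq(1+u)^{-1}-\delta/u=(1-\sqrt{\delta})^{2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
In part~1 we have $w_{q}\leq1$ and $\Gamma_{p-1}/\Gamma_{q}\leq g^{-(q-p+1)}$. For each $p$, the sum over $q$ in (\ref{eq:C}) is thus at most $\sum_{k\geq0}(1-\epsilon)^{k}g^{-k-1}=1/(g+\epsilon-1)$.

In part~2, $w_{q}=\epsilon\Gamma_{q}\Gamma_{n-q}/\Gamma_{n}$ for $q<n$, which is bounded away from zero. Hence $C_{\epsilon}\asymp\sum_{k=0}^{n-1}(n-k)\{(1-\epsilon)/\lambda\}^{k}$, and the three cases follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atom}]
Split the model with $\epsilon=\beta$. For $p\geq2$, a call to $M_{p}(z,\cdot)$ can be answered by returning $a$ with probability $\beta$ and calling $R_{p}(z,\cdot)$ otherwise. Take the prices $c_{1}=1$, and $c_{p}=0$, $c_{p}'=1/(1-\beta)$ for $p\geq2$. Each draw from $M_{p}$ or $\tilde{M}_{p}$ then has conditional expected price one. So $\E(S)=\E(T)$, where $T$ counts calls to the kernels $M_{p}$, and $\E(S^{\circ})=C_{\beta}$. For any multiple of these prices the diverted model has $\nu_{p}^{c}=\delta_{a}$ for $p\geq2$, and so belongs to $\mathcal{A}(n,\beta)$. The proof of part~2 of Proposition~\ref{prop:opt} now gives the lower bound.

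The first upper bound follows by running Algorithm~\ref{alg:back} with imputed indicators. For $q<n$, the weight $w_{q}=\epsilon\Gamma_{q}G_{q+1}(a)h_{q+1,n}(a)/\Gamma_{n}$ is non-decreasing in $\epsilon$. With $\epsilon=\beta-\beta/(2n)$ and $\beta\leq1/2$, this gives
\[
C_{\epsilon}\leq\left(\frac{1-\epsilon}{1-\beta}\right)^{n}C_{\beta}\leq\left(1+\frac{1}{2n}\right)^{n}C_{\beta}\leq e^{1/2}C_{\beta}.
\]
Finally, $(1+19n/\beta)e^{1/2}\leq33n/\beta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:forget}}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
If $\kappa\leq1$, then $J\leq1+2\kappa d$, and by (F1) each trial is accepted with probability at least $1/e$. If $\kappa>1$, then $J=d$ and the acceptance probability is at least $1/(2\kappa)$. Since $N\leq5AJ$, the expected number of draws is in both cases at most $5eAd(1+2\kappa d)\leq30Ad(1+\kappa d)$.

Let $P_{j}$ be the sub-Markov kernel that extends a path through stage $j$ and weights it by the new potentials. Let $\zeta_{j}^{1},\ldots,\zeta_{j}^{N}$ be the population after stage $j$. Let $g_{j}$ be the average over $i$ of the mass of $P_{j}(\zeta_{j-1}^{i},\cdot)$, which is the acceptance probability of a trial. Given the past, the accepted pairs consisting of a parent index $i$ and a path $y'$ are i.i.d.\ with law $P_{j}(\zeta_{j-1}^{i},\dd y')/(Ng_{j})$. They are independent of the number of trials, which is negative binomial. For a given population and $k\geq N$,
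\begin{equation}
\frac{\PP(\tau_{j}=k)}{g_{j}}=\binom{k-1}{N-1}g_{j}^{N-1}(1-g_{j})^{k-N}=\frac{k-1}{N-1}\,\PP(\tau_{j}'=k-1).\label{eq:nb}
\end{equation}

The law of the filter is invariant under relabelling within each generation. The labels of the ancestors of $Y$ in generations $0,\ldots,J$ are therefore uniform and independent of $(Y,W)$. So the law of $(Y,W)$ is $N^{J+1}$ times its law on the event that all these labels equal $1$. On that event the final selection contributes a factor $1/N$. Writing $y^{(j)}$ for the prefix of $y$ through stage $j$, the first particle at stage $j$ contributes $P_{j}(y^{(j-1)},\dd y^{(j)})/(Ng_{j})$. The powers of $N$ cancel, and the kernels $P_{j}$ multiply to $\gamma^{z}(\dd y)$. The other particles are distributed as in the conditional filter. By (\ref{eq:nb}), the factors $1/g_{j}$ turn the laws of $\tau_{j}-1$ into those of $\tau_{j}'$ and leave the factor $w$. This proves (\ref{eq:spine}). Dividing by $w$ and integrating gives $\E_{z}(W^{-1})=h(z)$.

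For a path ending at state $x$ at the last time $p$ of stage $j$, let $f_{j}$ take the value $h_{p,m'}(x)$. Then $P_{j}f_{j}=f_{j-1}$, with $f_{0}=h(z)$ and $f_{J}=1$. By (F1) and (F2), the values of $f_{j}$ lie in $[l,Al]$ for some $l>0$. Let $\bar{f}_{j}$ be the average of $f_{j}$ over the population after stage $j$. Given the past, the value of $f_{j}$ at an accepted path has mean $\phi:=\bar{f}_{j-1}/g_{j}$ and variance at most $\phi(Al-\phi)\leq(A-1)l\phi$.

For the unconditional filter, use
\[
\frac{1}{\bar{f}_{j}}=\frac{1}{\phi}-\frac{\bar{f}_{j}-\phi}{\phi^{2}}+\frac{(\bar{f}_{j}-\phi)^{2}}{\phi^{2}\bar{f}_{j}}
\]
and $\bar{f}_{j}\geq l$. The conditional mean of $1/\bar{f}_{j}$ is thus at most $\{1+(A-1)/N\}/\phi$. That of $\tau_{j}$ is $N/g_{j}$. By conditional independence,
\[
\E_{z}\left(\frac{\tau_{j}-1}{N-1}\cdot\frac{1}{\bar{f}_{j}}\,\Big|\,\text{past}\right)\leq\left(1+\frac{A}{N-1}\right)\frac{1}{\bar{f}_{j-1}}.
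\]
For the conditional filter, $(N-2)/(\tau_{j}'-1)$ has conditional mean $g_{j}$, and $f_{j}(y^{(j)})\leq A\phi$. Hence
\[
\bar{\E}_{z,y}\left(\frac{N-1}{\tau_{j}'}\,\bar{f}_{j}\,\Big|\,\text{past}\right)\leq\frac{N-1}{N-2}\cdot\frac{N-1+A}{N}\,\bar{f}_{j-1}\leq\left(1+\frac{A}{N-2}\right)\bar{f}_{j-1}.
\]
Iterating both inequalities over $j$ completes the proof of (\ref{eq:moments}), because $\{1+A/(N-2)\}^{J}\leq e^{1/2}<2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Jensen's inequality, (\ref{eq:moments}) and (F2) give
\[
r(u)\leq\frac{2}{2+uh(a)},\qquad b(u,y)\geq\frac{1}{1+2uh(z)}\geq\frac{1}{1+2Auh(a)}.
\]
Thus $r\leq4Ab$, where we drop the arguments.

To construct the coin in step~3, we use a Bernoulli race \citep{DHKN,GLR}. Repeatedly choose the $r$-coin or the $b$-coin with equal probabilities and flip it, until a flip shows $1$. The last coin chosen is the $b$-coin with probability $v:=b/(b+r)\geq1/(5A)$. This gives a $v$-coin at an expected cost of $2/(b+r)\leq2/b$ filter runs. Lemma~\ref{lem:coin}, with $1/(5A)$ in place of $\beta$, then gives a $1/(10Av)$-coin from at most $11/v\leq55A$ flips of the $v$-coin on average. Its product with an independent $(1-v)$-coin shows $1$ with probability $(1-v)/(10Av)=r/(10Ab)$. Step~3 thus takes at most $112A/b$ filter runs on average.

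By (\ref{eq:spine}), given $U=u$, the algorithm reaches step~3 with $Y\in\dd y$ with probability
\[
\gamma^{z}(\dd y)\,\bar{\E}_{z,y}\left(W\cdot\frac{u}{W+u}\right)=u\,b(u,y)\,\gamma^{z}(\dd y).
\]
Step~3 cancels the factor $b(u,y)$. The output therefore has sub-probability law $\theta\gamma^{z}$, with $\theta:=\E\{Ur(U)\}/(10A)$. This constant involves only runs started from $a$, so it does not depend on $z$.

If $U'$ is an independent copy of $U$, then Jensen's inequality and (\ref{eq:moments}) give
\[
\E\{Ur(U)\}=\E\left(\frac{1}{1/U+1/U'}\right)\geq\frac{1}{2h(a)}.
\]
By (F2), $\theta h(z)\geq1/(20A^{2})$. The factor $b(u,y)$ cancels in the cost too: the expected number of runs is at most $2+112A\,\E(U)h(z)\leq2+224A^{2}\leq226A^{2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}, part 1]
As in Lemma~\ref{lem:exact}, we show that, given the history of its lengths, the current path has law $\tilde{\pi}_{m}$. By Lemma~\ref{lem:block}, on success the extended path has sub-probability law $\theta\tilde{\gamma}_{m'}/\Gamma_{m}$. Failure multiplies $\tilde{\pi}_{m}$ by $1-\theta h_{m,m'}(x_{m})$, a function of $x_{m}$ alone. Given failure and $\ell$, the factorization shows that the retained path has law $\tilde{\pi}_{\ell-1}$. The output is therefore perfect provided the algorithm halts almost surely.

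Under $\tilde{\pi}_{m}$ and for $2\leq p\leq m$, the conditional probability of $\rho_{p}=1$ given the earlier coordinates is
\[
\frac{\epsilon\,G_{p}(a)h_{p,m}(a)}{h_{p-1,m}(x_{p-1})}\geq\frac{\epsilon}{A^{2}}.
\]
Here we used $h_{p-1,m}(z)\leq A\,h_{p-1,p}(z)h_{p,m}(a)$, from (F2), and then (F3). The number of coordinates from the latest regeneration to $m$ thus has mean at most $A^{2}/\epsilon=2A^{2}/\beta$. This also bounds the expected number erased in an iteration.

Credit every success with an increase of $L$ in the length, including a final shorter block. The credited length never exceeds $n+L$. Given the history of lengths, its expected increase in an iteration is at least
\[
\frac{L}{20A^{2}}-\frac{2A^{2}}{\beta}\geq\frac{L}{40A^{2}}.
\]
Summing over iterations shows that their expected number is at most $40A^{2}(n+L)/L$. In particular the algorithm halts almost surely.

Every block has length at most $d:=\min\{L,n\}$, and a draw from $\tilde{M}_{p}$ takes at most $12$ calls on average. By Lemmas~\ref{lem:filter} and~\ref{lem:block},
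\[
\E(T)\leq40A^{2}\,\frac{n+L}{L}\cdot226A^{2}\cdot30Ad(1+\kappa d)\cdot12.
\]
Since $(n+L)d/L\leq2n$ and $d\leq81A^{4}\min\{n,\beta^{-1}\}$, this is at most $KA^{9}\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}, part 2]
First take a model in $\mathcal{A}(n,\beta)$ with $G_{p}=1$ for all $p$. It belongs to $\mathcal{F}(n,\beta,\kappa,A)$, as do the diverted versions used in the proof of Corollary~\ref{cor:atom}. Algorithm~\ref{alg:back} never rejects on this model, so that proof gives $\E(T)\geq C_{\beta}=n$. This settles the case $\kappa=0$.

For $\kappa>0$ we use a standard information inequality. Put $g:=1/(1+\kappa/2)$. Choose four points of $\Z\setminus\{a\}$ and label them $(\xi,i)\in\{-1,1\}\times\{0,1\}$. The point $(\xi,i)$ has sign $\xi$ and potential $i$. All other points, including $a$, have sign $0$ and potential $g$.

For small $\eta$, define a kernel $M^{\eta}$ as follows. With probability $\beta$ it moves to $a$. Otherwise it keeps the current sign, or picks a uniform sign in $\{-1,1\}$ if the current one is $0$. Calling the result $\xi$, it then moves to $(\xi,i)$ with $i\sim{\rm Bernoulli}(g(1+\eta\xi))$. Let $\mu=M^{\eta}(a,\cdot)$ and $M_{p}=M^{\eta}$. At $\eta=0$ we have $h_{p,q}=g^{q-p}$, and (F1)--(F3) hold strictly. The functions $h_{p,q}$ depend only on the sign and are continuous in $\eta$. The model is therefore in $\mathcal{F}(n,\beta,\kappa,A)$ for all small $\eta$.

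The law $P$ of the latent signs $(\xi_{1},\ldots,\xi_{n})$ does not depend on $\eta$. Under the target, their law $P_{\eta}$ is proportional to $P$ weighted by $\prod_{p}(1+\eta\xi_{p})$. Expanding the Kullback--Leibler divergence at $\eta=0$, with all other parameters fixed, gives
\[
{\rm KL}(P_{0}\,\|\,P_{\eta})=\tfrac{1}{2}\eta^{2}V+\mathcal{O}(|\eta|^{3}),\qquad V:={\rm Var}_{P}\Big(\sum_{p}\xi_{p}\Big).
\]
Evaluations of the potentials carry no information on $\eta$. The divergence between the laws of one call under $0$ and under $\eta$ is at most
\[
k_{\eta}:=\max_{\xi=\pm1}{\rm KL}\big({\rm Bernoulli}(g)\,\|\,{\rm Bernoulli}(g(1+\eta\xi))\big)=\frac{\eta^{2}}{\kappa}+\mathcal{O}(|\eta|^{3}).
\]
Interrupt the sampler if it attempts more than $j$ calls. By the chain rule, the divergence between the laws of the interrupted run is at most $k_{\eta}\E_{0}(T)$. The same bound holds for the signs of its output, with an extra symbol for interruption. The sampler halts almost surely under both models. Letting $j\to\infty$ and using lower semicontinuity, we get ${\rm KL}(P_{0}\,\|\,P_{\eta})\leq k_{\eta}\E_{0}(T)$. Letting $\eta\to0$ gives $\E_{0}(T)\geq\kappa V/2$.

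It remains to bound $V$. The signs have mean zero. For $p\leq q$, the product $\xi_{p}\xi_{q}$ equals $1$ if the chain avoids $a$ at times $p,\ldots,q$, and has conditional mean zero otherwise. Thus $V=\sum_{p,q}(1-\beta)^{|p-q|+1}$. Let $d:=\min\{n,\lfloor\beta^{-1}\rfloor\}$. For each $p$ there are at least $d$ indices $q$ with $|p-q|<d$, and each contributes at least $(1-\beta)^{1/\beta}\geq1/4$. Hence $V\geq nd/4\geq n\min\{n,\beta^{-1}\}/8$.

On one of the two models considered, the expected cost is therefore at least
\[
\max\left\{n,\ \kappa n\min\{n,\beta^{-1}\}/16\right\}\geq\Lambda/17.\qedhere
\]
\end{proof}

\end{document}
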